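# The price of decoupled local updates in non-convex composite federated learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much local updates can help in non-convex composite federated learning when they are decoupled from the proximal operator, as in the algorithm of Zhang, Hu and Johansson. Suppose that the losses are $L$-smooth, the Hessian dissimilarity is $\delta$, and the initial gap is $\Delta$. With $R$ rounds of $\tau$ local steps of size $\mathcal O(1/L)$, the optimal squared stationarity error of decoupled methods is $\Theta((\delta+L\tau^{-1/3})\Delta/R)$. Thus, even with identical clients and exact gradients, $\tau$ local steps gain only a factor $\tau^{1/3}$, against $\tau$ for smooth problems. The lower bound covers all weights, proximal parameters, correction terms and aggregation rules. Without any limit on the step sizes, the gain is still at most $\tau^{1/2}$. The upper bound is attained by adding a leak to the local update, and the same cube root appears under the proximal Polyak-Łojasiewicz inequality. As a special case, non-convex dual averaging with optimally chosen weights and steps of size $\mathcal O(1/L)$ has complexity $\Theta(\epsilon^{-6})$.

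**Keywords:** composite federated learning; local update; dual averaging; lower bound.

## 1 Introduction

Federated learning (FL) trains a shared model on data that remain with $n$ clients. Communication is the scarce resource, so each client takes $\tau$ local steps between two contacts with the server. When the model must be sparse, low-rank or feasible, the training problem is composite:

$$\operatorname*{minimize}_{\mathbf x\in\mathbb R^d}\ F(\mathbf x):=f(\mathbf x)+g(\mathbf x),\qquad f:=\frac1n\sum_{i=1}^nf_i. \tag{1}$$

The losses $f_i$ are $L$-smooth and non-convex, and $g$ is convex with proximal operator $P_\gamma$.

Since $P_\gamma$ is nonlinear, a server cannot in general recover gradients from models to which it has been applied. Zhang, Hu and Johansson [1] avoid this difficulty by *decoupling*. A client accumulates gradients in a pre-proximal model $\widehat{\mathbf z}_t$, and uses the proximal operator only to find the point where the next gradient is evaluated:

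$$\widehat{\mathbf z}_{t+1}=\widehat{\mathbf z}_t-\eta(\nabla f_i(\mathbf z_t)+\mathbf c_i),\qquad \mathbf z_{t+1}=P_{(t+1)\eta}(\widehat{\mathbf z}_{t+1}). \tag{2}$$

Here, $\mathbf c_i$ corrects for client drift. They prove an $\mathcal O(1/R)$ rate after $R$ rounds, up to a residual error, under a condition that implies $\eta\tau\le1/(15L)$. With exact gradients, this rate does not improve with $\tau$. Yet their experiments show the number of rounds falling by a factor of about $\tau$, and they describe the parameter $(t+1)\eta$ as a heuristic choice.

How much could be gained from longer steps, other proximal parameters, or a better analysis? For unrelated clients, local steps cannot improve the worst-case rate [4]. For similar clients, one expects a large gain. Indeed, if the clients are identical and $g=0$, then (2) is gradient descent, and $\eta=1/L$ gains the full factor $\tau$. We show that a regularizer reduces this factor to exactly $\tau^{1/3}$, however the decoupled update is designed, as long as its steps are of size $\mathcal O(1/L)$.

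### 1.1 Related work

**Composite FL problems.** Local updates of the decoupled type appear in FedDA [2], in [1], and in FedNMap [3]. The last method removes the bounded-subgradient assumption of [1] and obtains a linear speedup in the noise term. Its deterministic term remains of order $1/R$ for every $\tau$.

**Similar clients.** For $g=0$ and Hessian dissimilarity $\delta$, the optimal rate $\delta\Delta/R$ is reached with $\tau$ of order $L/\delta$ [4, 5]. We take the regularized drift correction from [5, 6], and the selection of a single local model from [4, 5]. The $\delta\Delta/R$ part of our lower bound is known [4], and we include a short proof for completeness.

**Dual averaging without convexity.** Update (2) is regularized dual averaging [7, 8], also known as follow the regularized leader. Non-convex rates are available when $g=0$ [9]. Under constraints, Anagnostides et al. proved exponential lower bounds [10], and then showed that the continuous-time method may never approach stationarity [11]. These are the closest results to ours. From them we take the idea of a coordinate that stays at zero although its current gradient is favorable.

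Their examples concern equally weighted gradients, and so leave open what other weights can achieve. Discounting old gradients is known to help in potential games, for instance with entropic regularization [12, 13]. We are not aware of an earlier lower bound for arbitrary weights, or of a tight rate for general composite problems.

### 1.2 Contributions

We define a class of decoupled methods and prove matching bounds for it. The table shows the squared stationarity error for identical clients and exact gradients.

| Local update | Error after $R$ rounds |
|---|---|
| Gradient descent ($g=0$), or proximal gradient descent (not decoupled) | $\mathcal O(L\Delta/(R\tau))$ |
| Decoupled, with the step sizes of [1] | $\Omega(L\Delta/R)$ |
| Best decoupled method with steps $\mathcal O(1/L)$ | $\Theta(L\Delta/(R\tau^{1/3}))$ |
| Decoupled, with arbitrary steps | $\Omega(L\Delta/(R\tau^{1/2}))$ |

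The last three rows follow from the theorems below. The hard instance is explicit and defeats all methods in the class at once, including randomized ones. It also satisfies the proximal Polyak-Łojasiewicz (PL) inequality. The matching algorithm needs no bound on the subgradients of $g$ and has no residual error.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $[n]=\{1,\dots,n\}$, and $\mathbf e$ with a subscript for a coordinate vector. For $\gamma>0$, let $P_\gamma(\mathbf x)=\operatorname{argmin}_{\mathbf u}\gamma g(\mathbf u)+\frac12\|\mathbf u-\mathbf x\|^2$. Let $P_0$ be the projection onto the closure of $\operatorname{dom}g$. We set $\partial F=\nabla f+\partial g$ and $F^\star=\inf F$. The letter $C$ denotes absolute constants that may change from line to line.

## 2 Decoupled methods and proposed algorithm

We first define the class of methods. We then give a member of the class that turns out to be optimal, and explain its design.

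### 2.1 The class of decoupled methods

Let $\mathbf x^1$ be the initial model. Let $\mathcal V^r$ be the smallest linear subspace that contains $\mathbf x^1$ and all gradients evaluated before round $r$, and that is mapped into itself by every $P_\gamma$.

**Definition 2.1.** A run is *decoupled*, with $\tau$ local steps and *step budget* $S\in[0,\infty]$, if the following holds. In round $r$, client $i$ starts from some $\widehat{\mathbf z}_0\in\mathcal V^r$ and computes, for $t=0,\dots,\tau-1$,

$$\mathbf z_t=P_{\gamma_t}(\widehat{\mathbf z}_t),\qquad\widehat{\mathbf z}_{t+1}=\widehat{\mathbf z}_t-\sum_{\ell=0}^th_{t,\ell}\nabla f_i(\mathbf z_\ell)+\mathbf v_t, \tag{3}$$

where $\gamma_t\ge0$, $\mathbf v_t\in\mathcal V^r$ and $\sum_{t,\ell}|h_{t,\ell}|\le S$. No other gradients are evaluated. The output after $R$ rounds is any point of $\mathcal V^{R+1}\cap\operatorname{dom}g$.

All these choices may differ between clients and rounds. They may be random and may depend on the problem in any way. The weights may be negative, and $\mathbf v_t$ accounts for correction terms and for momentum from earlier rounds. Between rounds, the server may average, extrapolate and call the proximal operator freely. The structural restriction is that, within a round, a post-proximal model enters the update only through its gradient.

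With exact gradients, the methods of [1, 2, 3] are decoupled, and $S$ is $\tau$ times their local step size. More generally, steps of size $\mathcal O(1/L)$ correspond to $S=\mathcal O(\tau/L)$.

### 2.2 Per-client implementation of proposed algorithm

Each iteration of Algorithm 1 takes two rounds, and each message is one vector in $\mathbb R^d$. The first round forms the correction term. In the second, one client performs the local updates.

> **Algorithm 1** (Leaky decoupled updates)
>
> **Input:** $\mathbf x^1$, $M$, $\tau\ge2$, $\eta$, $\lambda$, $\delta$. Set $\alpha=\eta\lambda$.
>
> For $k=1,\dots,M$, with $\mathbf x=\mathbf x^k$:
>
> 1. Each client sends $\nabla f_i(\mathbf x)$, and the server returns $\nabla f(\mathbf x)$.
> 2. Client 1 sets $\mathbf c=\nabla f(\mathbf x)-\nabla f_1(\mathbf x)$, $\widehat{\mathbf z}_0=\mathbf z_0=\mathbf x$ and $\gamma_0=0$.
> 3. For $t=0,\dots,\tau-2$, it computes
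> $$\begin{aligned}\widehat{\mathbf z}_{t+1}&=\widehat{\mathbf z}_t-\eta(\nabla f_1(\mathbf z_t)+\mathbf c)-\alpha(\widehat{\mathbf z}_t-\mathbf x),\\ \gamma_{t+1}&=(1-\alpha)\gamma_t+\eta,\qquad \mathbf z_{t+1}=P_{\gamma_{t+1}}(\widehat{\mathbf z}_{t+1}).\end{aligned}$$
> 4. For $t=1,\dots,\tau-1$, it records the certificate
> $$\xi_t=\|\nabla f_1(\mathbf z_t)+\mathbf c+(\widehat{\mathbf z}_t-\mathbf z_t)/\gamma_t\|+\delta\|\mathbf z_t-\mathbf x\|.$$
> 5. It sends $\mathbf x^{k+1}$, a minimizer over $\mathbf z\in\{\mathbf z_0,\dots,\mathbf z_{\tau-1}\}$ of $f_1(\mathbf z)+\langle\mathbf c,\mathbf z\rangle+g(\mathbf z)+\frac\delta2\|\mathbf z-\mathbf x\|^2$.
>
> **Output:** $\mathbf x^{M+1}$, or the local model $\mathbf z^{\rm best}$ with the smallest certificate over all iterations.

If the clients are identical, then $\mathbf c=\mathbf 0$ and Step 1 can be skipped.

### 2.3 The intuition behind the algorithm design

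**1) The update is decoupled.** Unrolling Step 3 gives

$$\widehat{\mathbf z}_t=\mathbf x-\eta\sum_{\ell<t}(1-\alpha)^{t-1-\ell}(\nabla f_1(\mathbf z_\ell)+\mathbf c).$$

Hence Algorithm 1 satisfies Definition 2.1 with $S\le2\eta\tau$. For $\alpha=0$, Step 3 reduces to (2).

**2) The leak regularizes.** The proximal parameter now saturates at $1/\lambda$. In that limit, Step 3 is a normal-map iteration [14] for the corrected local objective plus $\frac\lambda2\|\cdot-\mathbf x\|^2$. At this value of the proximal parameter, the terms linear in $\mathbf z_t$ cancel, which keeps the update decoupled.

**3) Two errors compete.** Per unit decrease of $F$, the regularization causes a squared error of order $\lambda$. The pre-proximal model also lags behind the current gradient, which causes a squared error of order $L^3/(\lambda^2\tau)$. The two balance at $\lambda=L\tau^{-1/3}$.

## 3 Analysis

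We work with exact gradients, so the lower bound also applies to the stochastic setting of [1], which includes zero variance.

**Assumption 3.1.** The function $g$ is proper, closed and convex, and $F(\mathbf x^1)-F^\star\le\Delta<\infty$.

**Assumption 3.2.** Each $\nabla f_i$ is $L$-Lipschitz, and each $\nabla f_i-\nabla f$ is $\delta$-Lipschitz, where $0\le\delta\le2L$.

The second condition always holds with $\delta=2L$, so it excludes no data. As in [1], we measure stationarity by the gradient mapping $\mathcal G_\beta(\mathbf x)=(\mathbf x-P_\beta(\mathbf x-\beta\nabla f(\mathbf x)))/\beta$. We also use

$$D_g(\mathbf x,\theta)=-2\theta\min_{\mathbf u}\Big\{\langle\nabla f(\mathbf x),\mathbf u-\mathbf x\rangle+\frac\theta2\|\mathbf u-\mathbf x\|^2+g(\mathbf u)-g(\mathbf x)\Big\}.$$

Strong convexity of the minimized function and the subgradient inequality for $g$ give, respectively,

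$$\|\mathcal G_{1/\theta}(\mathbf x)\|^2\le D_g(\mathbf x,\theta)\le\operatorname{dist}(\mathbf 0,\partial F(\mathbf x))^2\qquad(\theta>0). \tag{4}$$

**Assumption 3.3** (Proximal PL inequality [15]). For some $\mu>0$ and all $\mathbf x\in\operatorname{dom}g$, we have $2\mu(F(\mathbf x)-F^\star)\le D_g(\mathbf x,L)$.

Our main result is the following.

**Theorem 3.4** (Lower bound). *There is an absolute constant $c>0$ with the following property. Let $L,\Delta>0$, $0\le\delta\le2L$, $S\in[0,\infty]$, and let $n,R,\tau\ge1$ be integers, with $\delta=0$ if $n=1$. Set*

$$K=\min\{\tau^{1/2},(1+LS)^{1/3}\},\qquad\mu=\frac cR\Big(\delta+\frac LK\Big).$$

*There is a problem satisfying Assumptions 3.1–3.3, with $g$ the indicator of a closed convex set, on which the output $\mathbf x$ of every decoupled run of $R$ rounds satisfies*

$$F(\mathbf x)-F^\star\ge\frac45\Delta,\qquad\|\mathcal G_\beta(\mathbf x)\|^2\ge c\Big(\delta+\frac LK\Big)\frac\Delta R\quad\text{for all }0<\beta\le\frac1L.$$

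Under the step-size condition of [1], we have $K\le2$. The order $L\Delta/R$ of the leading term in [1, Theorem 3.5] is therefore unimprovable, even for identical clients. Enlarging the local step size by a factor $A$ can gain at most a factor of order $A^{1/3}$. The next two theorems show that this gain can be attained.

**Theorem 3.5** (General non-convex case). *Under Assumptions 3.1 and 3.2, Algorithm 1 with*

$$\eta=\frac1{10L},\qquad\lambda=2\delta+\frac{5L}{\tau^{1/3}} \tag{5}$$

*satisfies $\operatorname{dist}(\mathbf 0,\partial F(\mathbf z^{\rm best}))^2\le6000\,\lambda\Delta/M$.*

**Theorem 3.6** (Proximal PL inequality case). *Under Assumptions 3.1–3.3 and (5),*

$$F(\mathbf x^{M+1})-F^\star\le\Big(1-\frac{\mu}{3\mu+3000\lambda}\Big)^M\Delta.$$

We have not tried to optimize the constants. The inequality used in [1] has $D_g(\mathbf x,\mu)$ in place of $D_g(\mathbf x,L)$. Theorem 3.6 holds for that version too, since its proof only uses the second inequality in (4). We claim the PL lower bound only for Assumption 3.3.

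**Corollary 3.7** (Optimal rates). *Let $n,R,\tau\ge2$, $1\le LS\le\tau$ and $\Lambda=\delta+L(1+LS)^{-1/3}$. The best worst-case value of $\|\mathcal G_{1/L}\|^2$ over decoupled methods is $\Theta(\Lambda\Delta/R)$. Under Assumption 3.3 with $\mu\le c\Lambda$, the optimal worst-case number of rounds for halving the gap is $\Theta(\Lambda/\mu)$.*

*Proof.* Run Algorithm 1 with $M=\lfloor R/2\rfloor$ and with $\max\{2,\lceil LS\rceil\}\le\tau$ in place of $\tau$. Its budget is at most $S$, and $\lambda\le7\Lambda$. The upper bounds follow from Theorems 3.5 and 3.6 and (4). The lower bounds follow from Theorem 3.4, applied with $R=\lfloor c\Lambda/\mu\rfloor$ in the PL case. ∎

In particular, reaching the rate $\delta\Delta/R$ with steps $\mathcal O(1/L)$ takes order $(L/\delta)^3$ decoupled local steps per round. For smooth problems, order $L/\delta$ is enough.

The case $n=R=1$ concerns all weighted dual averaging methods

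$$\mathbf z_t=P_{\gamma_t}\Big(\mathbf x^1-\sum_{\ell<t}a_{t,\ell}\nabla f(\mathbf z_\ell)\Big).$$

For small $\epsilon$, each of them needs $\Omega((L\Delta/\epsilon^2)^2)$ iterations in the worst case to reach $\|\mathcal G_{1/L}\|\le\epsilon$. If the weight vector changes by $\mathcal O(1/L)$ in $\ell_1$-norm per iteration, the bound is $\Omega((L\Delta/\epsilon^2)^3)$, and Algorithm 1 attains it. Proximal gradient descent needs only $\mathcal O(L\Delta/\epsilon^2)$ iterations.

**Remark 3.8** (Bounded subgradients). The analysis in [1] assumes a finite $g$ with bounded subgradients. The stationarity lower bound persists under this assumption for deterministic methods that, like the one in [1], access $g$ only through finitely many proximal calls, apply $P_0$ only to $\mathbf x^1$ or to post-proximal models, and output a post-proximal model. The proof is in Appendix A.5.

## 4 The hard instance

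We now describe the problem behind the term $L/K$, in normalized units. All clients have the same loss, and $\mathbf x^1=\mathbf 0$.

### 4.1 Construction

Fix two infinitely differentiable, nondecreasing functions on $\mathbb R$:

- a step $\chi$, with $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[2,\infty)$ and $\chi'\le2$;
- a ramp $\rho$, with $\rho(u)=u$ on $[0,3]$, $\rho'\le1$, and $\rho'=0$ outside $(-1,4)$.

Then $|\rho|\le4$. Let $\nu(u)=1-\chi(u-3)$, which equals $1$ for $u\le4$ and $0$ for $u\ge5$. Following [16], we use the chain

$$\phi(\mathbf y)=\sum_{j=1}^m\chi(y_{j-1})\rho(y_j),\qquad y_0:=2. \tag{6}$$

Its $j$-th term is called link $j$. With $y_{m+1}:=0$, we have $\partial_j\phi=\chi(y_{j-1})\rho'(y_j)+\chi'(y_j)\rho(y_{j+1})$. This gives four properties.

- **(C1)** If $\mathbf y\ge\mathbf 0$, then $0\le\phi\le4m$ and $0\le\partial_j\phi\le9$.
- **(C2)** If $\mathbf y\ge\mathbf 0$ and $j$ is the first index with $y_j<2$, then $\partial_j\phi\ge1$.
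- **(C3)** $\partial_j\phi=0$ whenever $y_j\ge4$.
- **(C4)** $\partial_j\phi=0$ whenever $j\ge2$, $y_{j-1}\le1$ and $y_j\le1$.

Let $D\ge1$ be an integer and $m=D^2$. A *block* is a vector $\mathbf u=(s,q,\mathbf y,\mathbf w)\in\mathbb R\times\mathbb R\times\mathbb R^m\times\mathbb R^m$, constrained to

$$\mathcal K=\Big\{s\ge0,\ \mathbf y\ge\mathbf 0,\ \mathbf w\ge\mathbf 0,\ \|\mathbf w\|\le3,\ s+\sum_jw_j\le q\Big\}.$$

Each block has a reward $Q$ and a gate $\Gamma$, defined by

$$\begin{aligned}Q(\mathbf u)&=\chi(s)D\rho(s/D)+\chi(s/D)H, & H&=\frac5D\phi(\mathbf y)+\sum_j\rho(w_j)\partial_j\phi(\mathbf y),\\ \Gamma(\mathbf u)&=\chi(s/D)\chi(U), & U&=\rho(y_m)^2+\sum_j\rho(w_j)^2\nu(y_j)^2.\end{aligned}$$

Neither depends on $q$. The decision vector is $\mathbf x=(\mathbf u_1,\dots,\mathbf u_R,a)$, and $g$ is the indicator of $\mathcal C=\mathcal K^R\times[0,\infty)$. Put $\kappa=1/200$, $\Gamma_0=1$, $\Gamma_k=\Gamma(\mathbf u_k)$ and $s_{R+1}=a$, and let

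$$W(\mathbf x)=\sum_{k=1}^RQ(\mathbf u_k)+\kappa\sum_{k=0}^R\Gamma_k\,\rho(s_{k+1}). \tag{7}$$

Finally, with $N=52RD$, the loss is

$$f=-(1-\chi(a/N))W-\chi(a/N)N-\omega(a),\qquad\omega(a)=\chi(a)\frac{a(8N-a)}{4N}. \tag{8}$$

For $a<1$, this is simply $f=-W$. The other terms lead to the global minimum and provide the PL inequality.

### 4.2 Why decoupled methods are slow

The loss ignores $q$, so no gradient moves the pre-proximal value $\widehat q$ of a fresh block away from zero. Feasibility requires $q\ge s$. The projection therefore keeps $w_j$ at zero unless $\widehat w_j>s$.

The chain is switched on only when $s>D$. It then pushes $\widehat y_j$ and $\widehat w_j$ in the fixed ratio $5:D$. By the time $\widehat w_j$ exceeds $s$, we have $y_j>5$, and link $j$ is exhausted. The method thus never moves $w_j$ while doing so would help, although the slope in that direction is at least one.

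It can only follow $\mathbf y$, where each link is worth about $1/D$ and consumes a step budget of about $D$. A block lowers the loss by $\mathcal O(D)$, but holds the method for $D^2$ steps and for a budget of order $D^3$. Restarting from a post-proximal model updates $\widehat q$ and releases the method, which then meets the next block.

## 5 Conclusions

Decoupling lets a server read gradients from pre-proximal models, but it limits what local updates can achieve on non-convex composite problems. With steps of size $\mathcal O(1/L)$, the best possible gain from $\tau$ local steps is $\tau^{1/3}$, and a leak in the local update attains it. For unrestricted steps, we have only shown that the optimal exponent lies between $1/3$ and $1/2$. Our lower bound does not cover methods that evaluate gradients at averages of post-proximal models from the current round. It also leaves open whether special regularizers, such as the $\ell_1$-norm, allow a larger gain.

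## A Appendix

### A.1 Two preliminary lemmas

Fix one iteration of Algorithm 1 under (5), and write $\mathbf x=\mathbf x^k$. We have $\lambda\ge2\delta$, $L+\lambda\le1/\eta$ and $\frac12\tau^{-1/3}\le\alpha<1$. Define

$$\tilde f(\mathbf z)=f_1(\mathbf z)+\langle\mathbf c,\mathbf z-\mathbf x\rangle+f(\mathbf x)-f_1(\mathbf x),\qquad f_\lambda=\tilde f+\frac\lambda2\|\cdot-\mathbf x\|^2,\qquad F_\lambda=f_\lambda+g.$$

Let $\mathbf d_t=\mathbf z_{t+1}-\mathbf z_t$. For $t\ge1$, let $\mathbf p_t=(\widehat{\mathbf z}_t-\mathbf z_t)/\gamma_t\in\partial g(\mathbf z_t)$, and set $\mathbf p_0=\mathbf 0$. Substituting $\widehat{\mathbf z}_t=\mathbf z_t+\gamma_t\mathbf p_t$ in Step 3 gives

$$\mathbf d_t+\gamma_{t+1}\mathbf p_{t+1}=(1-\alpha)\gamma_t\mathbf p_t-\eta\nabla f_\lambda(\mathbf z_t). \tag{9}$$

The first lemma extends the descent property in [10, Proposition 3.2] to our update.

**Lemma A.1.** $F_\lambda(\mathbf z_{t+1})\le F_\lambda(\mathbf z_t)-\|\mathbf d_t\|^2/(2\eta)$.

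*Proof.* Since $\gamma_{t+1}=(1-\alpha)\gamma_t+\eta$, equation (9) reads

$$\mathbf d_t+\eta(\nabla f_\lambda(\mathbf z_t)+\mathbf p_{t+1})+(1-\alpha)\gamma_t(\mathbf p_{t+1}-\mathbf p_t)=\mathbf 0.$$

Take the inner product with $\mathbf d_t$. The last term is nonnegative, by monotonicity of $\partial g$ or because $\gamma_0=0$. Hence $\langle\nabla f_\lambda(\mathbf z_t)+\mathbf p_{t+1},\mathbf d_t\rangle\le-\|\mathbf d_t\|^2/\eta$. The claim follows because $f_\lambda$ is $(1/\eta)$-smooth and $g(\mathbf z_{t+1})-g(\mathbf z_t)\le\langle\mathbf p_{t+1},\mathbf d_t\rangle$. ∎

The second lemma shows that short moves force a small residual $\mathbf r_t=\nabla f_\lambda(\mathbf z_t)+\mathbf p_t$.

**Lemma A.2.** $\displaystyle\min_{1\le t<\tau}\|\mathbf r_t\|^2\le\frac{2400\lambda}\eta\sum_{t=0}^{\tau-2}\|\mathbf d_t\|^2$.

*Proof.* Adding $\gamma_{t+1}\nabla f_\lambda(\mathbf z_{t+1})$ to (9) gives

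$$\gamma_{t+1}\mathbf r_{t+1}=(1-\alpha)\gamma_t\mathbf r_t+\gamma_{t+1}(\nabla f_\lambda(\mathbf z_{t+1})-\nabla f_\lambda(\mathbf z_t))-\mathbf d_t.$$

We have $\gamma_t=(1-(1-\alpha)^t)/\lambda\le1/\lambda$. The last two terms therefore have total norm at most $(1/\alpha+1)\|\mathbf d_t\|\le2\|\mathbf d_t\|/\alpha$. By convexity of the square,

$$\gamma_{t+1}^2\|\mathbf r_{t+1}\|^2\le(1-\alpha)\gamma_t^2\|\mathbf r_t\|^2+4\alpha^{-3}\|\mathbf d_t\|^2.$$

Summing, with $\gamma_0=0$, yields $\sum_{t=1}^{\tau-1}\gamma_t^2\|\mathbf r_t\|^2\le4\alpha^{-4}\sum_{t=0}^{\tau-2}\|\mathbf d_t\|^2$.

At least $\tau/3$ indices satisfy $\tau/2\le t<\tau$. For each of them, $\alpha t\ge1/4$, and so $\lambda\gamma_t\ge\alpha t/(1+\alpha t)\ge1/5$. Thus $\sum_{t=1}^{\tau-1}\gamma_t^2\ge\tau/(75\lambda^2)$. It remains to note that $300\lambda^2/(\alpha^4\tau)\le2400\lambda/\eta$, since $\alpha^3\tau\ge1/8$. ∎

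### A.2 Proof of Theorems 3.5 and 3.6

Let $\Psi=\tilde f+g+\frac\delta2\|\cdot-\mathbf x\|^2$. Up to a constant, this is the function minimized in Step 5. The difference $\tilde f-f$ is $\delta$-smooth and vanishes at $\mathbf x$ together with its gradient. Hence

$$\Psi(\mathbf z)-\delta\|\mathbf z-\mathbf x\|^2\le F(\mathbf z)\le\Psi(\mathbf z),\qquad\operatorname{dist}(\mathbf 0,\partial F(\mathbf z_t))\le\xi_t. \tag{10}$$

Set $\Theta=F(\mathbf x)-\Psi(\mathbf x^{k+1})$, so that $\Theta\le F(\mathbf x^k)-F(\mathbf x^{k+1})$. Note that $F_\lambda(\mathbf x)=F(\mathbf x)$ and $F_\lambda=\Psi+\frac{\lambda-\delta}2\|\cdot-\mathbf x\|^2$. By Step 5 and Lemma A.1, every $t<\tau$ satisfies

$$\Theta\ge F(\mathbf x)-\Psi(\mathbf z_t)\ge\frac1{2\eta}\sum_{\ell<t}\|\mathbf d_\ell\|^2+\frac\lambda4\|\mathbf z_t-\mathbf x\|^2. \tag{11}$$

Lemma A.2 and (11) with $t=\tau-1$ give an index $t\ge1$ with $\|\mathbf r_t\|^2\le4800\lambda\Theta$. For this index, (11) also gives

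$$\xi_t\le\|\mathbf r_t\|+(\lambda+\delta)\|\mathbf z_t-\mathbf x\|\le(\sqrt{4800}+3)\sqrt{\lambda\Theta},$$

so $\xi_t^2\le6000\lambda\Theta$. The values of $\Theta$ over the $M$ iterations sum to at most $\Delta$. Together with (10), this proves Theorem 3.5.

For Theorem 3.6, (10) and (11) give $F(\mathbf x)-F(\mathbf z_t)\le\Theta+4\delta\Theta/\lambda\le3\Theta$. Assumption 3.3 and (4) give $F(\mathbf z_t)-F^\star\le\xi_t^2/(2\mu)$. Therefore

$$F(\mathbf x^k)-F^\star\le(3+3000\lambda/\mu)(F(\mathbf x^k)-F(\mathbf x^{k+1})).$$

Rearranging and iterating completes the proof. ∎

### A.3 Three lemmas on the hard instance

We isolate the properties of $W$ that are needed, since they will be used for two problems. Let $N\ge4$, and let $\mathcal C=\mathcal C'\times[0,\infty)$ be a closed convex set containing $\mathbf 0$, with last coordinate $a$. Let $W$ be the average of smooth functions $W_1,\dots,W_n$.

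- **(H1)** On $\mathbb R^d$, we have $|W_i|\le CN^2$, $\|\nabla W_i\|\le CN$ and $\|\nabla^2W_i\|\le C$.
- **(H2)** We have $W(\mathbf 0)=0$. On $\mathcal C$, we have $0\le W\le N$ and $\partial_aW\ge0$.
- **(H3)** Let $\mathbf x,\mathbf x^+\in\mathcal C$, where $\mathbf x$ has $a<2$ and $\|\mathbf x^+-\mathbf x\|\le1/2$. Then some $\mathbf d$ with nonnegative last coordinate satisfies $\mathbf x^++\mathbf d\in\mathcal C$, $\|\mathbf d\|\le4$ and $\langle\nabla W(\mathbf x),\mathbf d\rangle\ge\kappa$.

**Lemma A.3.** *Assume (H1)–(H3). Define $f_i$ by (8) with $W_i$ in place of $W$, and let $g$ be the indicator of $\mathcal C$. Each $f_i$ is $L_0$-smooth for an absolute constant $L_0\ge1$. Moreover, $F(\mathbf 0)-F^\star=5N$, and $F-F^\star\ge4N$ wherever $a=0$. Finally,*

$$\|\mathcal G_\beta(\mathbf x)\|^2\ge\frac{\kappa^2}{80N}(F(\mathbf x)-F^\star)\qquad(\mathbf x\in\mathcal C,\ 0<\beta\le1). \tag{12}$$

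*Proof.* The norm of $\nabla^2f_i$ is at most a constant times

$$\|\nabla^2W_i\|+\|\nabla W_i\|/N+(|W_i|+N)/N^2+|\omega''|.$$

This is bounded by (H1) and the definition of $\omega$. By (H2), $f\ge-5N$ on $\mathcal C$, with equality at $a=4N$. Also $f(\mathbf 0)=0$, and $f=-W\ge-N$ at feasible points with $a=0$.

To prove (12), let $\mathbf x^+=\mathbf x-\beta\mathcal G_\beta(\mathbf x)$ be the projected gradient step. We distinguish three cases.

*Case $a<2$.* Here $\nabla f=-\nabla W-\omega'(a)\mathbf e_a$, with $\omega'(a)\ge0$. If $\|\mathbf x^+-\mathbf x\|>1/2$, then $\|\mathcal G_\beta\|>1/2$. Otherwise, take $\mathbf d$ from (H3). Optimality of the projection gives $\langle\mathcal G_\beta,\mathbf d\rangle\le\langle\nabla f,\mathbf d\rangle\le-\kappa$, so $\|\mathcal G_\beta\|\ge\kappa/4$.

*Case $2\le a\le2N$.* By (H2), $-\partial_af\ge\omega'(a)\ge1$. Since $\mathcal C$ is a product, $\|\mathcal G_\beta\|\ge1$.

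In these two cases, $f\le0$, so $F-F^\star\le5N$ and (12) follows.

*Case $a>2N$.* Here $f=F^\star+(a-4N)^2/(4N)$. The gradient step in $a$ is feasible, so $\|\mathcal G_\beta\|^2\ge(\partial_af)^2=(F-F^\star)/N$. ∎

**Lemma A.4.** *The function (7), with $W_i=W$ and $N=52RD$, satisfies (H1)–(H3).*

*Proof. (H1).* The function $H$ is a sum of $2m$ terms with bounded values and bounded first and second derivatives. Each term involves at most four variables, and each variable occurs in boundedly many terms. Hence $|H|\le CD^2$, $\|\nabla H\|\le CD$ and $\|\nabla^2H\|\le C$.

Each derivative of $\chi(s/D)$ brings a factor $1/D$, so the same three bounds hold for $\chi(s/D)H$. They also hold for $\chi(s)D\rho(s/D)$, because $D\rho(s/D)=s\le2$ on the support of $\chi'$. Thus they hold for $Q$.

Similarly, $\|\nabla^2U\|\le C$. Moreover, $\|\nabla U\|^2\le CU$, since $U$ is the squared norm of a map with bounded Jacobian. The derivatives of $\chi$ vanish when $U\ge2$, so $\Gamma$ has bounded first and second derivatives.

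It follows that $\nabla^2W$ is block tridiagonal with bounded blocks, $|W|\le CRD^2$ and $\|\nabla W\|\le C\sqrt RD$.

*(H2).* On $\mathcal K$, we have $\rho(w_j)=w_j$. By (C1), $0\le H\le20D+3\cdot9D$, so $0\le Q\le51D$. Hence $0\le W\le52RD$. Also $W(\mathbf 0)=0$ and $\partial_aW=\kappa\Gamma_R\rho'(a)\ge0$.

*(H3).* If all gates at $\mathbf x$ equal one, take $\mathbf d=\mathbf e_a$, for which $\partial_aW=\kappa$. Otherwise, let $k$ be the first index with $\Gamma_k<1$, so that $\Gamma_{k-1}=1$. All coordinates below belong to block $k$.

If $s<2D$, take $\mathbf d=\mathbf e_s+\mathbf e_q$. Every term of $\partial_sW$ is nonnegative, and

$$\partial_sW\ge\kappa\rho'(s)+\chi(s)\rho'(s/D)\ge\kappa.$$

If $s\ge2D$, then $\Gamma_k<1$ forces $U<2$, and so $y_m<2$. Let $j$ be the first index with $y_j<2$, and let $I=\{l:y_l>4\}$. Then $\sum_{l\notin I}w_l^2\le U<2$. Let $\mathbf w^+$ be the corresponding part of $\mathbf x^+$, and take

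$$\mathbf d=\mathbf e_q+\mathbf e_{w_j}-\sum_{l\in I}w_l^+\mathbf e_{w_l}.$$

The $\mathbf w$-part of $\mathbf x^++\mathbf d$ is nonnegative and has norm at most $\sqrt2+\frac12+1<3$. Its sum has increased by at most one, and $q$ has increased by one. Hence $\mathbf x^++\mathbf d\in\mathcal C$, and $\|\mathbf d\|^2\le11$.

By (C2) and (C3), $\langle\nabla Q,\mathbf d\rangle=\partial_j\phi\ge1$. The only other contribution comes from $\kappa\Gamma_k\rho(s_{k+1})$, and $\|\nabla_{\mathbf w}\Gamma\|\le4\sqrt U<6$. Therefore $\langle\nabla W,\mathbf d\rangle\ge1-\kappa\cdot4\cdot6\cdot4\ge\kappa$. ∎

The last lemma is the only place where decoupling is used. Let $E_r$ be the subspace of vectors supported on the first $r$ blocks, with $E_0=\{\mathbf 0\}$.

**Lemma A.5.** *If $D^2\ge\tau$ or $D^3\ge45S$, then every decoupled run on the problem of Section 4 satisfies $\mathcal V^{R+1}\subseteq E_R$.*

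*Proof.* Every $P_\gamma$ is the projection onto $\mathcal C$, which maps each $E_r$ into itself. By induction, it is enough to assume $\mathcal V^r\subseteq E_{r-1}$ and show that all gradients of round $r\le R$ lie in $E_r$. Below, $s,q,\mathbf y,\mathbf w$ refer to block $r$. Define the subspace

$$\mathcal U=\{\mathbf x\in E_r:\ q=0,\ \mathbf y=(5/D)\mathbf w\}\supseteq E_{r-1}.$$

*Step 1: an invariant subspace.* Let $\widehat{\mathbf x}\in\mathcal U$ have $\widehat y_m\le1$, and let $\mathbf x$ be its projection. Then $\mathbf x\in E_r$, and $\mathbf y$ is the positive part of $\widehat{\mathbf y}$. We claim that

$$\nabla f(\mathbf x)\in\mathcal U,\qquad\nabla_{\mathbf y}f(\mathbf x)=-\frac5D\chi(s/D)\nabla\phi(\mathbf y). \tag{13}$$

Near $\mathbf x$, we have $f=-W$. The functions $Q$ and $\Gamma$ vanish near a zero block, and $\rho(s_{r+1})=0$. Thus the only derivative of $W$ beyond block $r$ that can be nonzero is $\partial_{s_{r+1}}W=\kappa\Gamma_r$. Within block $r$,

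$$\partial_qW=0,\qquad\nabla_{(\mathbf y,\mathbf w)}W=\chi(s/D)\nabla H.$$

If $s\le D$, then $\chi(s/D)=\Gamma_r=0$, and (13) holds.

Now let $s>D$, and suppose that $w_j>0$. Then $-(\mathbf e_{w_j}+\mathbf e_q)$ is a feasible direction at $\mathbf x$. Optimality of the projection gives $\widehat w_j-w_j+\widehat q-q\ge0$. Since $\widehat q=0$,

$$\widehat w_j>q\ge s>D,\qquad\text{and so}\qquad y_j=(5/D)\widehat w_j>5.$$

For every such $j$, we have $\nu(y_j)=0$, and $\partial_j\phi$ vanishes near $\mathbf y$ by (C3). Consequently $U=\rho(y_m)^2\le1$, which gives $\Gamma_r=0$. Also $\nabla_{\mathbf y}H=(5/D)\nabla\phi$ and $\nabla_{\mathbf w}H=\nabla\phi$. This proves (13).

*Step 2: the chain is not completed.* Fix a client, and write $\widehat y_{t,j}$ for the coordinate $y_j$ of $\widehat{\mathbf z}_t$. Let $t_j$ be the first $t<\tau$ with $\widehat y_{t,j}>1$, and set $t_j=\infty$ if there is none. Put $t_0=0$.

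The vectors $\widehat{\mathbf z}_0$ and $\mathbf v_t$ lie in $E_{r-1}$. By (3) and Step 1, (13) holds at $\mathbf z_t$ for all $t<\min\{t_m,\tau\}$. It therefore suffices to show that $t_m=\infty$.

Suppose that $t_m<\tau$. For $j\ge2$, (C4), (13) and induction on $t$ give $\widehat y_{t,j}=0$ for all $t\le\min\{t_{j-1},t_m\}$. Taking $j=m,\dots,2$ in turn, and using $\widehat y_{0,1}=0$, we obtain

$$t_0<t_1<\dots<t_m,\qquad\widehat y_{t_{j-1},j}=0\quad(j\in[m]).$$

In particular, $D^2=m<\tau$. By (C1) and (13), step $t<t_m$ changes $\widehat y_{t,j}$ by at most $(45/D)\sum_\ell|h_{t,\ell}|$. The steps between $t_{j-1}$ and $t_j$ therefore use a budget larger than $D/45$. Summing over $j$ gives $45S>D^3$. Both alternatives in the hypothesis are contradicted. ∎

### A.4 Proof of Theorem 3.4

**Scaling.** Let $(\bar f_i,\bar{\mathcal C})$ be a problem from Lemma A.3, and let $0<L'\le L$. Define

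$$f_i(\mathbf x)=\frac{L'\zeta^2}{L_0}\bar f_i(\mathbf x/\zeta),\qquad\mathcal C=\zeta\bar{\mathcal C},\qquad\zeta^2=\frac{L_0\Delta}{5L'N}.$$

The new losses are $L'$-smooth, and the initial gap is $\Delta$. The gap is at least $\frac45\Delta$ wherever $a=0$. A decoupled run with budget $S$ corresponds to a run on the original problem with budget $L'S/L_0\le LS$.

The gradient mappings are related by $\mathcal G_\beta(\mathbf x)=(L'\zeta/L_0)\bar{\mathcal G}_{\beta L'/L_0}(\mathbf x/\zeta)$. Hence (12) gives

$$\|\mathcal G_\beta(\mathbf x)\|^2\ge\frac{\kappa^2L'}{80L_0N}(F(\mathbf x)-F^\star)\qquad(\mathbf x\in\mathcal C,\ \beta\le1/L). \tag{14}$$

By (4), this implies Assumption 3.3. It remains to find a problem for which every output has $a=0$ and $L'/N\ge(\delta+L/K)/(CR)$. Then (14) yields all the claims for a small enough $c$.

**The case $L/K\ge\delta$.** Use the problem of Section 4, with identical clients and $L'=L$. Take

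$$D=\big\lceil\min\{\tau^{1/2},(1+45LS)^{1/3}\}\big\rceil\le8K.$$

By Lemmas A.4 and A.5, Lemma A.3 applies and every output has $a=0$. Moreover, $N\le416RK$.

**The case $L/K<\delta$.** Here $n\ge2$, and we split a chain between the clients as in [4, 17]. Let $W$ be the function (6) with $m=R+1$ and $a=y_{R+1}$. Take $\mathcal C=[0,\infty)^{R+1}$ and $N=4(R+1)$.

For $i\le\lfloor n/2\rfloor$, let $W_i$ be the sum of the odd links, multiplied by $n/\lfloor n/2\rfloor$. For the other clients, let $W_i$ be the sum of the even links, multiplied by $n/\lceil n/2\rceil$. Both factors are at most three, and the average of the $W_i$ is $W$. Property (H1) follows as for $H$ in Lemma A.4, and (H2) follows from (C1). Property (H3) follows from (C2), with $\mathbf d=\mathbf e_j$.

Now let $E_r$ be the span of the first $r$ coordinates, and suppose that $\mathcal V^r\subseteq E_{r-1}$. Link $j\ge2$ vanishes near any point with $y_{j-1}=0$. A client that does not own link $r$ therefore stays in $E_{r-1}$ during round $r$. A client that owns link $r$ does not own link $r+1$, and so stays in $E_r$. By induction, every output has $a=0$.

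Finally, scale with $L'=\delta/2$. Each $f_i-f$ is then $\delta$-smooth, and $L'/N\ge\delta/(16R)$. ∎

### A.5 Proof of Remark 3.8

Run the method on the problem of Theorem 3.4, and then replace $g$ by $g_B=B\operatorname{dist}(\cdot,\mathcal C)$. This function is finite and convex, and its subgradients have norm at most $B$.

The proximal operator of $\gamma g_B$ equals the projection onto $\mathcal C$ at every point within distance $\gamma B$ of $\mathcal C$. The run makes finitely many calls, each with $\gamma>0$ or with a feasible argument. For large $B$, the run is therefore unchanged, and so is $\mathcal G_\beta$ at its output.

The optimal value is also unchanged for large $B$. Indeed, apart from the term $\omega(a)$, the loss (8) is globally Lipschitz, and projecting onto $\mathcal C$ does not change $\omega(a)$. Hence $f(\mathbf x)+g_B(\mathbf x)$ is at least the value of $f$ at the projection of $\mathbf x$. ∎
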